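# Adversarial Noise in Convolutional Layered Basis Pursuit: A Cube-Root Law That No Tuning Can Beat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano, Aberdam, Sulam and Elad certified the robustness of Layered Basis Pursuit (L-BP) on multi-layer convolutional sparse signals. Their certificate loses a factor of up to $7.5\sqrt s$ per layer, where $s$ is the local sparsity. We determine how far it can be improved. For signals with $d$ spatial dimensions, dictionaries of coherence $\mu$, and $s$ above a constant, the best possible factor is $1+\Theta((\mu s)^{1/(d+2)})$. This is a cube root for one-dimensional signals and a fourth root for images. We also find the asymptotically exact constant. The lower bound uses an exponentially small change in one entry of one signal, which defeats L-BP for all choices of its multipliers at once, including choices by an oracle that knows the signal and the attack. In fully connected models such an oracle achieves $1+O(\mu s)$, so the obstruction comes from convolution itself. The matching upper bound uses multipliers fixed in advance and holds for all locally bounded noise.

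## 1 Introduction

Small perturbations can change the decision of a convolutional neural network [1], sometimes through a single pixel [2]. Sparse models give a setting in which this sensitivity can be quantified. Building on the multi-layer convolutional sparse coding (ML-CSC) model [3, 4], Romano et al. [5] bounded the noise tolerated by a cascade of Basis Pursuit (BP) blocks followed by a linear classifier. Their tolerance decays exponentially with depth, and they point to this propagation of noise as a drawback.

Later work mostly avoids the cascade. Projection [6] and deep pursuit [7] estimate all layers together. Szeghy et al. [8] extend the guarantees to group penalties and reduce the one-layer constant from 7.5 to 6, but their layered bound still accumulates. Other guarantees cover single-layer encoders [9], thresholding under a probabilistic model [10], and globally sparse deep models [11]. For one layer and random noise, Bellec [12] shows that a small multiplier lets noise through while a large one creates bias. Our construction exploits a deterministic form of this tension. We know of no published lower bound on the depth dependence of optimally tuned L-BP.

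We show that the depth dependence is governed by the spatial dimension. Shrinkage makes a small error at every active location. Local filters can gather these errors from a whole receptive field into one location, where only a larger multiplier keeps them from being amplified. The larger multiplier then creates larger errors everywhere. We compute the growth rate of this process and prove that no model does asymptotically worse.

Section 2 sets up the problem. Section 3 treats fully connected layers for comparison, Section 4 states the main results, and Section 5 concludes. The main proofs are in the appendices.

## 2 Background and problem setup

### 2.1 The multi-layer convolutional model

Fix a dimension $d\ge1$ and a filter size $n\ge2$. Put $\nu=2n-1$ and $P=\{0,\dots,n-1\}^d$. Vectors are indexed by a *site* in $(\mathbb Z/N)^d$, $N\ge\nu$, and a channel. Each layer, including the input, may have any number of channels. A *patch* is a cube of sites of side $n$, and a *stripe* is a cube of side $\nu$.

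A convolutional dictionary $\mathbf D$ consists of all translates of finitely many unit-norm filters. Its atom $\mathbf d_a$ has a site $x_a$ and is supported on $x_a+P$. Its coherence is $\mu(\mathbf D)=\max_{a\ne b}|\mathbf d_a^T\mathbf d_b|$. We write $\|\boldsymbol\Gamma\|_{0,\infty}$ for the largest number of non-zeros in a stripe, and $\|\mathbf E\|_{2,\infty}$ for the largest $\ell_2$ norm of a patch. The case $d=1$ is the one studied in [5].

**Definition 1.** A *$(\mu,s)$-signal of depth $K$* is a vector $\mathbf X=\boldsymbol\Gamma_0$ with
$$\boldsymbol\Gamma_{i-1}=\mathbf D_i\boldsymbol\Gamma_i,\qquad \mu(\mathbf D_i)\le\mu,\qquad\|\boldsymbol\Gamma_i\|_{0,\infty}\le s\qquad(1\le i\le K).$$
Given a classifier $(\mathbf w,w_0)$, its label is $y=\operatorname{sign}(\mathbf w^T\boldsymbol\Gamma_K+w_0)$ and its margin is $\mathcal O=y(\mathbf w^T\boldsymbol\Gamma_K+w_0)$.

### 2.2 Layered Basis Pursuit and its certificate

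**Definition 2 (L-BP).** Given multipliers $\xi_i\ge0$, put $\hat{\boldsymbol\Gamma}_0=\mathbf X+\mathbf E$ and
$$\hat{\boldsymbol\Gamma}_i\in\arg\min_{\boldsymbol\Gamma}\ \xi_i\|\boldsymbol\Gamma\|_1+\tfrac12\|\mathbf D_i\boldsymbol\Gamma-\hat{\boldsymbol\Gamma}_{i-1}\|_2^2 .$$
For $\xi_i=0$, take a least-squares solution of least $\ell_1$ norm. L-BP *succeeds* if $y(\mathbf w^T\hat{\boldsymbol\Gamma}_K+w_0)>0$ for every choice of minimizers.

Throughout, $0<\mu s\le1/3$ and $\|\mathbf E\|_{2,\infty}\le\epsilon$ with $\epsilon>0$. The L-BP theorem of [5] guarantees success when
$$\mathcal O>A\,\|\mathbf w\|_2\sqrt{\|\boldsymbol\Gamma_K\|_0}\;\epsilon,\tag{1}$$
with $A=7.5\,(7.5\sqrt s)^K$ in the worst case. We ask for the smallest valid $A$.

**Definition 3.** $A_K^{\rm fix}$ is the infimum of those $A$ for which some multipliers, depending only on $(n,d,\mu,s,K,\epsilon)$, make L-BP succeed whenever (1) holds. $A_K^{\rm orc}$ is defined likewise, except that the multipliers may depend on the dictionaries, the classifier, the signal and the perturbation.

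Clearly $A_K^{\rm orc}\le A_K^{\rm fix}$.

## 3 First steps: fully connected layers

Without spatial structure, oracle tuning is very effective. This follows from the classical cone argument [13].

**Proposition 4 (Oracle Tuning under Global Sparsity).** *Suppose $\|\boldsymbol\Gamma_i\|_0\le s$ for all $i$ and $\mu s<1/4$. For every $\mathbf E$, some multipliers give*
$$\|\hat{\boldsymbol\Gamma}_K-\boldsymbol\Gamma_K\|_2\le(1-4\mu s)^{-K/2}\|\mathbf E\|_2 .$$

*Proof.* Choose $\xi_i$ so that BP solves least squares under the constraint $\|\boldsymbol\Gamma\|_1\le\|\boldsymbol\Gamma_i\|_1$. Let $\mathbf h_i=\hat{\boldsymbol\Gamma}_i-\boldsymbol\Gamma_i$. The vector $\mathbf D_i\hat{\boldsymbol\Gamma}_i$ is the projection of $\hat{\boldsymbol\Gamma}_{i-1}$ onto a convex set containing $\boldsymbol\Gamma_{i-1}$, so $\|\mathbf D_i\mathbf h_i\|_2\le\|\mathbf h_{i-1}\|_2$. The constraint gives $\|\mathbf h_i\|_1\le2\sqrt s\|\mathbf h_i\|_2$. Hence
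$$\|\mathbf h_{i-1}\|_2^2\ge\|\mathbf h_i\|_2^2-\mu\|\mathbf h_i\|_1^2\ge(1-4\mu s)\|\mathbf h_i\|_2^2.\qquad\square$$

The exact deep coding problem has the same rate $1+O(\mu s)$, even under local sparsity, when $\|\mathbf E\|_2$ is bounded [3, 6]. One might therefore expect well-tuned convolutional L-BP to achieve it too.

The following heuristic suggests otherwise. Keeping a local error of size $\mathcal E$ from being amplified takes $\xi\gtrsim\sqrt\mu\,\mathcal E$. Over $l$ layers a receptive field holds about $sl^d$ non-zeros, and their shrinkage adds up to an error of $l\,\xi\sqrt{sl^d}$. This reaches $\mathcal E$ when $l\approx(\mu s)^{-1/(d+2)}$, so the error should double within that many layers.

## 4 Robustness bounds for convolutional L-BP

Let $\varphi=(1+\sqrt5)/2$ and $(d/2)!=\int_0^\infty t^{d/2}e^{-t}\,dt$. Define
$$\lambda_*=\left[\frac{((d/2)!)^2}{\varphi^5}\Big(\frac{n-1}{2n-1}\Big)^d\mu s\right]^{1/(d+2)}.\tag{2}$$
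Below, $c$ and $C$ are positive constants depending only on $n$ and $d$.

**Theorem 5 (One Entry Defeats Every Tuning).** *Let $s\ge\nu^d+2$. There are $\lambda_-\ge c(\mu s)^{1/(d+2)}$ and $C_0$, both independent of $K$, such that the following holds. For every $K\ge2$ there are invertible dictionaries and two non-negative $(\mu,s)$-signals $\mathbf X^\pm$ of depth $K$, labeled $\pm1$ by the maximum-margin classifier of $\boldsymbol\Gamma_K^\pm$, with these properties:*

*a) Both margins equal $\frac12\|\mathbf w\|_2\sqrt{\|\boldsymbol\Gamma_K^\pm\|_0}$. A linear rule applied to the input classifies both signals correctly whenever $\|\mathbf E\|_{2,\infty}<1/2$.*

*b) If any $\epsilon\ge C_0Ke^{-\lambda_-K}$ is added to one fixed entry of $\mathbf X^+$, then L-BP fails for all $\xi_1,\dots,\xi_K\ge0$.*

*Moreover, $\lambda_-/\lambda_*\to1$ as $\mu s\to0$ and $s\to\infty$.*

By (a), the task itself is robustly solvable. Without the perturbation, L-BP with zero multipliers recovers every representation exactly. The perturbation has *global* norm $\epsilon$, so the failure is not an effect of measuring noise locally. Its role is to force the network to shrink, after which the network's own bias does the damage.

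Part (b) covers every data-driven rule for choosing the multipliers. It covers the constrained and square-root forms of BP, whose solutions are BP solutions for some multiplier. It also covers non-negative L-BP, because all estimates in the proof are non-negative.

**Theorem 6 (Stable Classification at the Optimal Rate).** *There are $\lambda_+\le C(\mu s)^{1/(d+2)}$ and multipliers depending only on $(n,d,\mu,s,K,\epsilon)$ such that, for every $(\mu,s)$-signal and every $\|\mathbf E\|_{2,\infty}\le\epsilon$:*

*a) $\|\hat{\boldsymbol\Gamma}_i-\boldsymbol\Gamma_i\|_{2,\infty}\le\epsilon_i:=C\lambda_+^{-d/2}e^{\lambda_+i}\epsilon$ for $0\le i<K$.*

*b) L-BP succeeds whenever $\mathcal O>7.5\,\|\mathbf w\|_2\sqrt{\|\boldsymbol\Gamma_K\|_0}\,\epsilon_{K-1}$.*

*Moreover, $\lambda_+/\lambda_*\to1$ as $\mu s\to0$.*

The factor $\sqrt s$ per layer thus disappears for all $\mu s\le1/3$, and the remaining factor tends to one as $\mu s\to0$. The gain comes from giving up support recovery in the intermediate layers. The multiplier in [5] is four times the current error bound. For small $\mu s$, ours is about $0.3\sqrt\mu$ times a local error bound.

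**Corollary 7 (The Depth Exponent).** *Let $s\ge\nu^d+2$. As $K\to\infty$, all limit points of $K^{-1}\log A_K^{\rm orc}$ and of $K^{-1}\log A_K^{\rm fix}$ lie in $[\lambda_-,\lambda_+]$. They are therefore $\Theta((\mu s)^{1/(d+2)})$, and they equal $(1+o(1))\lambda_*$ as $\mu s\to0$ and $s\to\infty$.*

Indeed, Theorem 5 gives $A_K^{\rm orc}\ge e^{\lambda_-K}/(2C_0K)$, and Theorem 6 gives $A_K^{\rm fix}\le7.5\,\epsilon_{K-1}/\epsilon$. To first order, an oracle has no better worst-case exponent than a fixed schedule. In one dimension,
$$\lambda_*=\Big(\frac{\pi}{4\varphi^5}\,\frac{n-1}{2n-1}\,\mu s\Big)^{1/3}.$$
For images with $3\times3$ filters, $\lambda_*\approx0.35\,(\mu s)^{1/4}$.

## 5 Conclusions

The certificate of [5] can be improved from $7.5\sqrt s$ per layer to $\exp((1+o(1))\lambda_*)$, and no tuning improves it further. Lower coherence helps, as argued in [5], but slowly: for images, halving the exponent takes a sixteen-fold reduction of $\mu s$.

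These are worst-case statements about the architecture analyzed in [5], with exact minimization, one multiplier per layer and a given classifier. The number of channels in our example grows polynomially with $K$. We leave open the exponent for channel-dependent multipliers and its exact value at fixed $\mu s$.

## Appendix A. Proof of Theorem 5: one entry defeats every tuning

Fix an angle $\psi\in(0,\pi/4)$ and put
$$k=\Big\lfloor\frac{s-2}{\nu^d}\Big\rfloor,\qquad V_l=k\,(l(n-1)+1)^d,\qquad M=\frac{\sqrt{V_K}}{\sin\psi},$$
$$J=1+\Big\lfloor\frac1{\varphi\mu}\Big\rfloor,\qquad g=(1-(J-1)\mu)^{-1/2}.$$
Since $s\ge5$, we have $\mu\le1/15$ and $1.49\le g\le\varphi$.

Call a matrix *local* if each column at a site $x$ is supported on $x+P$. We first build local matrices and then make them convolutional.

### A.1 The model

There are $K-1$ *lanes*, indexed by $t=0,\dots,K-2$. Lane $t$ gathers shrinkage errors up to layer $t$ and amplifies them afterwards. It has an apex site $o_t$ and cubes
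$$Q_{t,i}=o_t+\{0,\dots,(t-i)(n-1)\}^d,\qquad0\le i\le t.$$
Choose $N$ and the apexes so that these cubes do not wrap around and no stripe meets two lanes.

Each site has $\max(k,n^d)$ *transport* channels and $J+3$ further channels. Let $\mathbf u_{t,i}$ be the normalized indicator of the first $k$ transport channels over $Q_{t,i}$. It has $V_{t-i}$ non-zeros. At an apex, three of the further channels have coordinate vectors $\mathbf v,\mathbf b_+,\mathbf b_-$. The other $J$ are *amplifier* channels, with normalized indicator $\mathbf a$. We omit the lane index on these four vectors.

**Transport.** For each layer $i$ there is a local orthogonal matrix $\mathbf T_i$, equal to the identity outside the transport channels, such that
$$\mathbf T_i\mathbf u_{t,i}=\mathbf u_{t,i-1}\quad(t\ge i),\qquad\mathbf T_i\mathbf u_{t,t}=\mathbf u_{t,t}\quad(t=i-1).$$

To construct it for $t\ge i$, let $j$ be the side of $Q_{t,i}$ and let $U$ be uniform on $[0,1)^d$. The sites $x=o_t+\lfloor jU\rfloor$ and $x'=o_t+\lfloor(j+n-1)U\rfloor$ are uniform on $Q_{t,i}$ and $Q_{t,i-1}$, and $x'-x\in P$. For $t=i-1$ take $x=x'=o_t$. Let $\pi$ be the joint law of $(x,x')$, and label $n^d$ transport channels by $p\in P$. Compose three orthogonal maps:

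1. At each site $x$, send the block of the source vector to $(\sqrt{\pi(x,x+p)})_{p\in P}$, which has the same norm.
2. Translate channel $p$ by $p$ over the whole torus.
3. At each site $x'$, send the resulting block to that of the target vector, which again has the same norm.

The lanes occupy disjoint sites, so this can be done for all of them at once.

**Amplification.** Let $\mathbf C_i$ act site by site, as the identity except at the apexes of lanes $t<i$. At such an apex put
$$(\mathbf c,\mathbf f)=\begin{cases}(\sin\psi\,\mathbf u_{t,t}+\cos\psi\,\mathbf v,\ \ \sin\psi\,\mathbf v-\cos\psi\,\mathbf u_{t,t}),&i=t+1,\\(\mathbf v,\ \mathbf a),&i>t+1.\end{cases}$$
Define the columns there as follows.

- The columns indexed by $\mathbf v,\mathbf b_+,\mathbf b_-$ are $\mathbf c,\mathbf b_+,\mathbf b_-$.
- If $i<K$, the $J$ amplifier columns are unit vectors orthogonal to these three, with pairwise inner products $-\mu$ and sum $\sqrt J\,\mathbf f/g$. They exist because this Gram matrix is positive definite and its entries sum to $J/g^2$.
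- If $i=K$, the first amplifier column is $\sqrt{1-\mu^2}\,\mathbf f-\mu\mathbf b_-$.
- All other columns form an orthonormal basis of the orthogonal complement of those already specified.

Then $\mathbf D_i=\mathbf T_i\mathbf C_i$ is local and invertible, with unit columns and coherence at most $\mu$.

**Signals.** In lane $t$, let
$$\boldsymbol\Gamma_i^\pm=\begin{cases}M\sin\psi\,\mathbf u_{t,i}+M\cos\psi\,\mathbf v+\mathbf b_\pm,&i\le t,\\M\mathbf v+\mathbf b_\pm,&i>t.\end{cases}$$
By construction $\boldsymbol\Gamma^\pm_{i-1}=\mathbf D_i\boldsymbol\Gamma^\pm_i$, and a stripe holds at most $k\nu^d+2\le s$ non-zeros.

The maximum-margin classifier has $w_0=0$ and $\mathbf w=\mathbf b_+-\mathbf b_-$ in every lane. Thus $\mathcal O=K-1$ and $\|\mathbf w\|_2^2=\|\boldsymbol\Gamma^\pm_K\|_0=2(K-1)$. The same $\mathbf w$ applied to the input is correct whenever $\|\mathbf E\|_\infty<1/2$. This proves (a). The perturbation in (b) is $\epsilon\mathbf v$ in lane $0$.

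**Convolutional form.** Replace each channel $\chi$ by channels $(x,\chi)$, one for each site $x$. For every offset $o$, place a copy of $\mathbf D_i$ on the coordinates with site $x+o$ and channel $(x,\chi)$. The direct sum of these copies is local and commutes with translations, so it is a convolutional dictionary with the same coherence. Put the signals, the classifier and the perturbation in the copy $o=0$. BP separates over the copies, so it suffices to analyze the local model.

### A.2 Running L-BP

Fix any multipliers. Each BP problem has a unique solution. Since $\mathbf T_i$ is orthogonal, layer $i$ is BP with dictionary $\mathbf C_i$ and input $\mathbf T_i^T\hat{\boldsymbol\Gamma}_{i-1}$. This separates over mutually orthogonal groups of columns, and on a single column it is soft thresholding.

At layer $t\ge1$ of lane $t$, the coefficients of $\mathbf u_{t,t}$ and $\mathbf v$ are therefore $(M\sin\psi-\Delta_t)_+$ and $(M\cos\psi-\Delta_t')_+$, where
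$$\Delta_t=\sum_{j=1}^t\xi_j\sqrt{V_{t-j}}\ \ge\ \Delta_t'=\sum_{j=1}^t\xi_j .$$
The component along $\mathbf f$ that enters layer $t+1$ is
$$\alpha_t=\sin\psi\,(M\cos\psi-\Delta_t')_+-\cos\psi\,(M\sin\psi-\Delta_t)_+ .$$
It is non-negative because $\Delta_t\cos\psi\ge\Delta'_t\sin\psi$. In lane $0$ this component is $\alpha_0=\epsilon\sin\psi$.

Suppose the amplifier at a layer $i<K$ receives $\alpha\mathbf f$ with $\alpha\ge0$. By symmetry and uniqueness its output is $\alpha'\mathbf a$, where $\alpha'$ minimizes $\frac12(\alpha-\alpha'/g)^2+\xi_i\sqrt J|\alpha'|$. Hence $\alpha'=(g\alpha-g^2\sqrt J\xi_i)_+$. So the coefficient $\beta_t\ge0$ of $\mathbf a$ at layer $K-1$ satisfies
$$\alpha_t\le g^{-(K-1-t)}\beta_t+g^2\sqrt J\sum_{j=t+1}^{K-1}g^{t-j}\xi_j .\tag{3}$$

The coefficient of $\mathbf b_-$ is zero before layer $K$. At layer $K$, this coefficient $\gamma_t$ and the first amplifier coefficient $\gamma'_t$ minimize
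$$\tfrac12(\gamma^2+\gamma'^2)-\mu\gamma\gamma'-\sqrt{1-\mu^2}\,\beta_t\gamma'+\xi_K(|\gamma|+|\gamma'|).$$
Taking absolute values does not increase this expression, so both are non-negative. The optimality conditions give $\gamma'_t\ge\beta_t/2-\xi_K$ and $\gamma_t\ge\mu\gamma'_t-\xi_K$. Thus $\gamma_t\ge\mu\beta_t/2-2\xi_K$. The final score is
$$\mathbf w^T\hat{\boldsymbol\Gamma}_K=(K-1)\Big(1-\sum_i\xi_i\Big)_+-\sum_t\gamma_t .$$

Assume now that L-BP succeeds. Then $\sum_i\xi_i<1$ and every $\gamma_t<K-1$, so $\beta_t<2(K+1)/\mu$. By the choice of $M$, neither positive part in $\alpha_t$ is truncated. Therefore
$$\alpha_t\ge(\cos\psi-\sin\psi)\,\Delta_t\qquad(t\ge1).\tag{4}$$

### A.3 Eliminating the multipliers

For $0<\lambda\le1/4$, put $\rho=\sum_{l\ge1}(e^\lambda/g)^l<\infty$. Call $\lambda$ *admissible* if
$$(\cos\psi-\sin\psi)\sum_{l\ge0}e^{-\lambda l}\sqrt{V_l}>\rho g^2\sqrt J.\tag{5}$$
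In that case (5) also holds with the sum truncated at some $l_0$ independent of $K$.

Multiply (3) by $e^{-\lambda t}$, sum over the lanes, and use (4). This gives
$$\epsilon\sin\psi\le\frac{2\rho(K+1)}\mu e^{-\lambda(K-1)}+\sum_{j=1}^{K-1}\xi_je^{-\lambda j}\Big[\rho g^2\sqrt J-(\cos\psi-\sin\psi)\sum_{l=0}^{K-2-j}e^{-\lambda l}\sqrt{V_l}\Big].$$
The bracket is negative for $j\le K-2-l_0$. Since $\sum_j\xi_j<1$, the remaining terms total at most $\rho g^2\sqrt J\,e^{-\lambda(K-1-l_0)}$. Success thus forces $\epsilon<C_0Ke^{-\lambda K}$ with $C_0$ independent of $K$. This proves (b) for every admissible $\lambda$.

It remains to choose $\lambda$. We have $\sqrt{V_l}\ge\sqrt{k(n-1)^d}\,l^{d/2}$, and
$$\lambda^{1+d/2}\sum_{l\ge0}e^{-\lambda l}l^{d/2}\to(d/2)!\qquad(\lambda\to0).$$
Also $k\ge s/(4\nu^d)$, and the right side of (5) is $O(\mu^{-1/2})$. With $\psi=\pi/8$, it follows that $\lambda=c(\mu s)^{1/(d+2)}$ is admissible for small enough $c$.

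Finally, fix $\eta\in(0,1)$, put $\lambda=(1-\eta)\lambda_*$, and let $\mu s\to0$ and $s\to\infty$. Then $g\to\varphi$, $\rho\to\varphi$, $\mu J\to1/\varphi$ and $k\sim s/\nu^d$. The right side of (5) is $(1+o(1))\varphi^{5/2}\mu^{-1/2}$. By (2), the left side is at least
$$(1-o(1))(\cos\psi-\sin\psi)(1-\eta)^{-1-d/2}\varphi^{5/2}\mu^{-1/2}.$$
For small $\psi=\psi(\eta)$, this $\lambda$ is eventually admissible. Letting $\eta\to0$ slowly gives $\lambda_-\sim\lambda_*$. $\square$

**Remark (One-channel inputs).** If the first layer may have longer filters, as in [5], the input can have one channel. The filters above work on any torus whose side is a multiple of $N$, with the signal placed in one period. Take a set of sites whose non-zero differences are all distinct, and dilate it by $N$. Prepend a dictionary $\mathbf D_0$ whose filters are normalized indicators of disjoint $m$-element subsets of this set.

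On a large torus $\mu(\mathbf D_0)\le1/m$, and the atoms used by $\mathbf X^++\mathbf E$ have disjoint supports. For $m>\max(1/\mu,\|\mathbf X^+\|_0)$, the optimality conditions show that BP maps $\mathbf D_0(\mathbf X^++\mathbf E)$ to the soft thresholding of $\mathbf X^++\mathbf E$. This adds a term $j=0$ to $\Delta_t$, $\Delta'_t$ and $\sum_j\xi_j$. Under success, (4) and $\alpha_0\ge\epsilon\sin\psi$ remain valid. So the failure in (b) persists, with a perturbation of $\ell_2$ norm $\epsilon$.

## Appendix B. Proof of Theorem 6: stable classification at the optimal rate

Write $\delta=\mu s$ and $\kappa=\varphi^{-5/2}$. Extend all vectors periodically to $\mathbb Z^d$. Since $N\ge\nu$, this preserves the coherence bound, the local norms and the optimality conditions. Write $a\sim b$ if $a\ne b$ and $\|x_a-x_b\|_\infty<n$. Distinct atoms are orthogonal unless $a\sim b$.

Consider one layer with input $\mathbf D\boldsymbol\Gamma+\mathbf e$ and multiplier $\xi>0$. Let $S$ be the support of $\boldsymbol\Gamma$, and put $\mathbf h=\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma$ and $\mathbf r=\mathbf e-\mathbf D\mathbf h$. Optimality gives $\mathbf D^T\mathbf r=\xi\mathbf z$, where $|z_a|\le1$, and $z_ah_a=|h_a|$ for $a\notin S$. Equivalently,
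$$h_a=\mathbf d_a^T\mathbf e-\xi z_a-\sum_{b\sim a}(\mathbf d_a^T\mathbf d_b)h_b.\tag{6}$$
For a set of sites $B$, let $\mathbf h_B$ be the restriction of $\mathbf h$ to $B$. Let $p_B$ and $q_B$ be its $\ell_1$ norms on and off $S$. Let $L$ be the largest $\ell_1$ norm of $\mathbf h$ on a stripe.

**Continuity principle.** Let $0<L_0<L_1$. Suppose that $L\le L_1$ implies $L\le L_0$ for all solutions of the problems with data $(t\boldsymbol\Gamma,t\mathbf e)$, $t\in[0,1]$, and the same $\xi$. Then $L\le L_0$ for all of them. Indeed, the set of pairs $(t,\mathbf h)$ is compact and has non-empty convex fibers over $[0,1]$, so it is connected. It contains $(0,\mathbf 0)$, and $L$ is continuous on it.

### B.1 A local energy inequality

We track energy on expanding cubes, as in the usual proof of finite propagation speed for waves. For an integer $R\ge\nu$, put $\theta=R^{-2}$. For a cube $Q$, define
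$$\omega_Q(x)=e^{-\theta\operatorname{dist}_\infty(x,Q)},\qquad\|\mathbf v\|_Q^2=\sum_a\omega_Q(x_a)v_a^2,\qquad\sigma_Q=\sum_{a\in S}\omega_Q(x_a).$$
For a set $B$, put $B^+=B+P$ and $B^-=\{x:x-P\subseteq B\}$.

**Lemma 8.** *For $\eta\in(0,1/2]$ there are $R,C_1,\delta_0>0$, depending only on $\eta,n,d$, with the following property. Suppose that $\delta\le\delta_0$, that $\|\mathbf e\|_{Q^+}\le\mathcal E$ for all cubes $Q$ of side $R$, and that $\xi=(1+\eta)\kappa\sqrt\mu\,\mathcal E$. Then every cube $Q$, of any side, satisfies*
$$(1-C_1\delta)\|\mathbf h\|_Q^2\le\|\mathbf e\|_{Q^+}^2+2(1+\eta)\,\xi\sqrt{\sigma_Q}\,\|\mathbf h\|_Q.\tag{7}$$

*Proof.* We take $R$ large enough for Steps 2 and 4, and then take $\delta_0$ small.

*Step 1: localization.* For finite $B$, put $u_B=\|\mathbf D\mathbf h_B\|_2$ and $I_B=|\langle\mathbf D\mathbf h_B,\mathbf D\mathbf h_{B^c}\rangle|$. The vector $\mathbf D\mathbf h_B$ is supported on $B^+$, and $\langle\mathbf D\mathbf h_B,\mathbf r\rangle\ge\xi(q_B-p_B)$. Hence
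$$\xi(q_B-p_B)\le u_B(\|\mathbf e_{B^+}\|_2-u_B)+I_B,\qquad\xi(q_B-p_B)\le u_B\|\mathbf r_{B^+}\|_2.\tag{8}$$
Expand the squared norm of $\mathbf e=\mathbf D\mathbf h_B+(\mathbf r+\mathbf D\mathbf h_{B^c})$ on $B^+$. Since $\mathbf D\mathbf h_{B^c}$ vanishes on $B^-$,
$$u_B^2+2\xi(q_B-p_B)+\|\mathbf r_{B^-}\|_2^2\le\|\mathbf e_{B^+}\|_2^2+2I_B.\tag{9}$$

Now let $B$ consist of the sites within distance $\zeta$ of $Q$, where $\zeta$ is a random integer with $\Pr(\zeta\ge l)=e^{-\theta l}$ for $l\ge0$. Then
$$\Pr(x\in B)=\omega_Q(x),\quad\Pr(x\in B^+)=\omega_{Q^+}(x),\quad\Pr(x\in B^-)\ge e^{-\theta n}\omega_Q(x).$$
For $a\sim b$ we also have $\Pr(x_a\in B,\ x_b\notin B)\le\theta n\,\omega_Q(x_a)$. Put $p=\mathbb E\,p_B$, $q=\mathbb E\,q_B$ and
$$\Xi=\mu\sum_a\sum_{b\sim a}\omega_Q(x_a)|h_a||h_b|\le\mu L(p+q).$$
We have $\mathbb E I_B\le\theta n\Xi$, $\ \mathbb E u_B^2\ge\|\mathbf h\|_Q^2-\Xi$, and $p\le\sqrt{\sigma_Q}\|\mathbf h\|_Q$. Averaging (8) and (9) gives
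$$\xi(q-p)\le\tfrac14\|\mathbf e\|_{Q^+}^2+\theta n\Xi,\tag{10}$$
$$\|\mathbf h\|_Q^2+2\xi(q-p)+e^{-\theta n}\|\mathbf r\|_Q^2\le\|\mathbf e\|_{Q^+}^2+(1+2\theta n)\Xi.\tag{11}$$

*Step 2: an a priori bound.* Suppose $\mu L\le4\xi$. Let $Q$ have side $R$, and put $W=\xi(p+q)$. Then $\Xi\le4W$, so (11) gives $\|\mathbf h\|_Q^2\le\mathcal E^2+10W$. Also $\sigma_Q\le C_Rs$ for some $C_R$ depending on $R,n,d$, and $\xi\le\sqrt\mu\,\mathcal E$. Thus $\xi p\le\sqrt{C_R\delta}\,(\mathcal E^2+10W)$. By (10),
$$W\le\tfrac14\mathcal E^2+4\theta nW+2\sqrt{C_R\delta}\,(\mathcal E^2+10W).$$
For large $R$ and small $\delta_0$ this gives $W\le\mathcal E^2/3$. Therefore
$$\mu\|\mathbf h_Q\|_1\le\frac{\mu\mathcal E^2}{3\xi}\le\frac{\varphi^5}3\,\xi<3.7\,\xi .$$
Every stripe lies in such a cube, so $\mu L\le3.7\xi$. By the continuity principle, these conclusions hold without the assumption $\mu L\le4\xi$.

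*Step 3: one cube.* Let $B$ be any cube of side $R$. Let $\partial B$ be its sites at distance less than $n$ from $B^c$, and put $m_B=\|\mathbf h_{\partial B}\|_1$. By Step 2, $I_B\le4\xi m_B$.

Put $Z=\xi(q_B-p_B-4m_B)_+$. If $Z>0$, then (8) gives $Z\le u_B(\mathcal E-u_B)$ and $Z\le u_B\|\mathbf r_{B^+}\|_2$. Hence
$$2Z+\|\mathbf r_{B^+}\|_2^2\ge Z^2\,\frac{\mathcal E+u_B}{u_B^2(\mathcal E-u_B)}\ge\frac{\varphi^5Z^2}{\mathcal E^2}=(1+\eta)^2\mu\Big(\frac Z\xi\Big)^2 .$$
Here we used that $(1+u)/(u^2(1-u))$ has minimum $\varphi^5$ on $(0,1)$, attained at $u=1/\varphi$. The inequality between the outer terms also holds if $Z=0$.

Next, $\|\mathbf h_B\|_1\le Z/\xi+2p_B+4m_B$, so
$$\|\mathbf h_B\|_1^2\le(1+\eta)(Z/\xi)^2+\tfrac2\eta(8p_B^2+32m_B^2).$$
We have $Z\le\xi q_B$ and $\mu p_B^2\le R^d\delta\|\mathbf h_B\|_2^2$, and Step 2 gives $\mu m_B\le4\xi$. Consequently
$$\mu\|\mathbf h_B\|_1^2\le\frac{2\xi q_B+\|\mathbf r_{B^+}\|_2^2}{1+\eta}+\frac{16R^d\delta}\eta\|\mathbf h_B\|_2^2+\frac{256}\eta\,\xi m_B.\tag{12}$$

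*Step 4: summation.* Fix any cube $Q$. Multiply (12) by $R^{-d}\omega_Q(x_B)$, where $x_B$ is the lowest corner of $B$, and sum over all cubes $B$ of side $R$. In this step, $o(1)$ denotes quantities depending only on $R,\eta,n,d$ that vanish as $R\to\infty$.

The weight $\omega_Q$ varies on $B^+$ by a factor of at most $e^{\theta(R+n)}=1+o(1)$. A site lies in $R^d$ cubes $B$, in $(1+o(1))R^d$ sets $B^+$, and in $o(1)R^d$ sets $\partial B$. A pair $a\sim b$ lies in at least $(R-n)^d$ cubes. Therefore
$$(1-o(1))\,\Xi\le\frac{2\xi q+\|\mathbf r\|_Q^2}{1+\eta}+\frac{16R^d\delta}\eta\|\mathbf h\|_Q^2+o(1)\,\xi(p+q).$$
For large $R$ it follows that
$$(1+2\theta n)\,\Xi\le2\xi q+e^{-\theta n}\|\mathbf r\|_Q^2+2\eta\xi p+C_1\delta\|\mathbf h\|_Q^2 .$$
Insert this in (11) and use $p\le\sqrt{\sigma_Q}\|\mathbf h\|_Q$ to obtain (7). $\square$

### B.2 Part (a) for small $\mu s$

Fix $\eta$, take $R$ from Lemma 8, and put $\lambda=(1+\eta)^4\lambda_*$. For $m\ge0$, call a cube of side $j_m=R+(m+1)(n-1)$ an *$m$-cube*. If $Q$ is an $m$-cube, then $Q^+$ is an $(m+1)$-cube.

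By Minkowski's inequality there is $m_0=m_0(R,n,d)\ge1$ such that
$$\mathbb E(j_m+2\zeta+\nu)^d\le(n-1)^dG(m)^2,\qquad G(m):=(m+m_0)^{d/2}.$$
Cover the random cube of Step 1 by stripes to bound $\sigma_Q$, and by single sites to bound the noise. For every $m$-cube this gives
$$\sqrt{\sigma_Q}\le\sqrt s\,\Big(\frac{n-1}\nu\Big)^{d/2}G(m),\qquad\|\mathbf E\|_Q\le n^{d/2}G(m)\,\epsilon.\tag{13}$$

Define
$$F(m)=\sum_{l\ge0}e^{-\lambda l}G(m+l),\qquad\tau_m=\frac{G(m)}{F(m)}.$$
Then $e^{-\lambda}F(m+1)=(1-\tau_m)F(m)$. The ratios $G(m+l)/G(m)$ are at least one and decrease with $m$, so $1/F(0)\le\tau_m\le\lambda$.

As $\delta\to0$ we have $F(0)\sim(d/2)!\,\lambda^{-1-d/2}$, which is of order $\delta^{-1/2}$. For small $\delta$, therefore, $F(0)\le(1+\eta)(d/2)!\,\lambda^{-1-d/2}$, and (2) gives
$$\kappa\sqrt\delta\,\Big(\frac{n-1}\nu\Big)^{d/2}F(0)\le(1+\eta)^{-3}.\tag{14}$$

Set
$$a_i=n^{d/2}\lambda e^{\lambda i}\epsilon,\qquad\xi_i=(1+\eta)\kappa\sqrt\mu\,a_{i-1}F(0)\quad(1\le i<K).$$
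We claim that $\mathbf h_i=\hat{\boldsymbol\Gamma}_i-\boldsymbol\Gamma_i$ satisfies $\|\mathbf h_i\|_Q\le a_iF(m)$ for all $i<K$, all $m$ and all $m$-cubes $Q$. For $i=0$ this follows from (13) and $\tau_m\le\lambda$.

Assume the claim for $i-1$. Lemma 8 applies with $\mathcal E=a_{i-1}F(0)$. For an $m$-cube $Q$, the induction hypothesis, (13) and (14) give
$$\|\mathbf h_{i-1}\|_{Q^+}\le(1-\tau_m)\,a_iF(m),\qquad(1+\eta)\xi_i\sqrt{\sigma_Q}\le\frac{\tau_m}{1+\eta}\,a_iF(m).$$
If $\|\mathbf h_i\|_Q>a_iF(m)$, dividing (7) by $\|\mathbf h_i\|_Q^2$ yields $1-C_1\delta\le(1-\tau_m)^2+2\tau_m/(1+\eta)$. This rearranges to
$$\frac{2\eta}{1+\eta}\le\tau_m+\frac{C_1\delta}{\tau_m}\le\lambda+C_1\delta F(0).$$
The right side tends to zero with $\delta$, so this is impossible for small $\delta$. The claim follows.

Every patch lies in a $0$-cube. So for $\delta\le\delta_1(\eta,n,d)$,
$$\|\mathbf h_i\|_{2,\infty}\le a_iF(0)\le2n^{d/2}(d/2)!\,\lambda^{-d/2}e^{\lambda i}\epsilon .$$
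Letting $\eta\to0$ slowly as $\delta\to0$ proves (a) for $\delta\le\delta_1(1/2,n,d)$, with $\lambda_+\sim\lambda_*$.

### B.3 Part (a) in the remaining range

For $\delta_1(1/2,n,d)<\delta\le1/3$, a constant factor per layer suffices. Suppose $\|\mathbf e\|_{2,\infty}\le\epsilon'$. Put $\mathcal E=3^{d/2}\epsilon'$ and $\xi=8\sqrt\mu\,\mathcal E$. For a stripe $B$, the set $B^+$ is covered by $3^d$ patches. Thus every $\mathbf v$ supported on $B$ satisfies
$$\langle\mathbf D\mathbf v,\mathbf e\rangle\le\mathcal E(\|\mathbf v\|_2+\sqrt\mu\|\mathbf v\|_1)=\mathcal E\|\mathbf v\|_2+\tfrac18\xi\|\mathbf v\|_1 .$$

Assume $\mu L\le\frac34\xi$. Let $H_0$ and $H_1$ be the $\ell_2$ norms of $\mathbf h_B$ off and on $S$. Multiplying (6) by $h_a$ and summing over each part gives
$$H_0^2\le\mathcal EH_0-\tfrac18\xi q_B,\qquad H_1^2\le\mathcal EH_1+\tfrac{15}8\xi p_B .$$
The first inequality gives $H_0\le\mathcal E$ and $\mu q_B\le2\mu\mathcal E^2/\xi=\xi/32$. The second, with $p_B\le\sqrt sH_1$, gives
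$$H_1\le(1+15\sqrt\delta)\,\mathcal E\le10\,\mathcal E,\qquad\mu p_B\le\tfrac18(\sqrt\delta+15\delta)\,\xi<0.7\,\xi .$$
Hence $\mu L\le0.74\,\xi$, and the continuity principle removes the assumption. We conclude that $\|\mathbf h\|_{2,\infty}\le11\cdot3^{d/2}\epsilon'$. So (a) holds in this range with $\lambda_+=\log(11\cdot3^{d/2})$.

### B.4 Part (b)

In the last layer take $\xi_K=4\epsilon_{K-1}$. We repeat the standard support argument [4, 14].

Minimize over vectors supported on $S$. For $a\in S$, (6) gives $\|\mathbf h\|_\infty\le5\epsilon_{K-1}+\delta\|\mathbf h\|_\infty$, so $\|\mathbf h\|_\infty\le7.5\,\epsilon_{K-1}$. For $a\notin S$,
$$|\mathbf d_a^T\mathbf r|\le(1+7.5\,\delta)\,\epsilon_{K-1}<\xi_K .$$
The restricted minimizer is therefore a global one. All minimizers share its residual, so they are supported on $S$ and obey the same bound. Thus
$$|\mathbf w^T(\hat{\boldsymbol\Gamma}_K-\boldsymbol\Gamma_K)|\le7.5\,\|\mathbf w\|_2\sqrt{\|\boldsymbol\Gamma_K\|_0}\,\epsilon_{K-1}<\mathcal O.\qquad\square$$
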